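# Memory Requirements for Gradient Estimation in Adaptive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed policy gradient protocol of Moallemi and Van Roy, each component of a network stores one scalar to pass local rewards along. We ask how much storage is needed for one learning component to estimate its gradient almost as accurately as a centralized method. The policy is held fixed, messages travel one hop per epoch, and the learner's own memory is free. The answer is governed by Λ, a sum of the covering numbers of the network over all radii.

On every connected network of n components, we construct a family of systems for which any protocol needs Ω(Λ log(1/ε)) bits to come within a factor 1+ε of the centralized asymptotic mean squared error. A tree protocol matches this bound when ε ≤ 1/log(2n). In that range, the average component needs Θ(log n) words of log(1/ε) bits on a path, and Θ(1) such words on a square grid. With real registers and continuous updates, delivering the global reward exactly takes Θ(Λ) registers, although one unbounded register per component achieves any positive error tolerance.

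## 1 Introduction

Moallemi and Van Roy [1] showed that a network can follow an approximate policy gradient while each component maintains a single running estimate of the global reward. In their simulation, decentralization appeared to cost nothing. They left open the variance of the gradient estimates and the extent to which it can be reduced. This paper determines how much memory it takes to bring that variance close to the centralized level.

The difficulty is one of alignment. An action must be correlated with rewards that occurred at the same time in different places. Adding rewards from different epochs introduces noise, and keeping the epochs apart while they cross the network takes memory. We show that this cost is paid separately at every spatial scale, and that coding cannot share it between scales.

Our main contribution is a lower bound for gradient estimation by one component under a fixed policy (Theorem 3). It holds on every connected network. It permits nonlinear updates, shared randomness, arbitrary delay, and unlimited memory at the learner. For small ε it is tight up to an absolute constant (Corollary 1). We also show that the framework of [1] is far from this limit. On our example on a path, with a communication schedule independent of actions and rewards, it inflates the variance by Ω(n/log n). A factor O(log n) is attainable with a constant number of words per component on average.

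## 2 A General Formulation

Let V be the set of n ≥ 2 components of a connected undirected graph with distance d and diameter D. Write B(j,s) for the closed ball of radius s about j. Logarithms are to base 2.

At epoch k = 0, 1, …, component j receives a reward $r_j(k)$. Unless stated otherwise, rewards are integers of magnitude at most R. The global reward is $r(k)=\sum_j r_j(k)$. One component o, the *learner*, computes an eligibility vector z(k) from its own observations and actions. The policy is fixed, and the protocol does not influence the actions. The centralized estimate of the learner's gradient ([2], [1]) is

$$\bar F_K=\frac1K\sum_{k<K}z(k)\,r(k).\tag{1}$$

A protocol maintains a state $Y_j(k)$ at each component, starting from fixed values. It may use a shared random seed that is independent of the system.

**Assumption 1.** *The state $Y_j(k)$ is a measurable function of k, the seed, $r_j(k)$, and the states $Y_i(k-1)$ for $i\in B(j,1)$. The learner's state may also depend on its current action and on z(k). The estimate $F_K$ is a function of K, the seed, and $Y_o(K-1)$.*

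We impose this assumption throughout. It implies that an input at component i and epoch t can affect $Y_j(T)$ only if $d(i,j)\le T-t$. A protocol *uses M bits* if, for each k and each seed, $(Y_j(k))_{j\ne o}$ takes at most $2^M$ values.

Let N(s) be the least number of balls of radius s that cover V. Define

$$\Lambda=\sum_{s\ge0:\ N(s)\ge2}N(s),\tag{2}$$

where s ranges over the integers. For s < D, a set with pairwise distances greater than s has at most 2n/(s+1) points, because the balls of radius ⌊s/2⌋ about its points are disjoint. A maximal such set gives a cover, so $n\le\Lambda=O(n\log 2D)$. On a path, Λ = Θ(n log n). On a square grid, Λ = Θ(n).

The closest earlier result comes from circuit design. Charikar et al. [3] showed that the integral of the covering numbers gives, within a constant factor, the length of a shortest clock tree with all terminals equally far from the root along the tree. Our protocol is their construction run toward the root. Their lower bound concerns trees, whereas ours allows arbitrary coding and asks only for a statistical estimate.

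Yang, Grover, and Kar [4] bound the link rates needed for lossy summation on trees. An exact sum needs only one word per link of a spanning tree, so link rates cannot account for more than n words. Olshevsky and Tsitsiklis [5] bound the convergence time of averaging with one scalar per node and static inputs. The tracking of time-varying averages is surveyed in [6]. Our proof adds information over scales, in the spirit of Pătraşcu and Demaine [7], and uses ideas from estimation under communication constraints ([8], [9]).

## 3 Limits on the Delivery of Rewards

Set $V_0=V$. For ℓ ≥ 1, let $V_\ell$ be a maximal subset of $V_{\ell-1}$ that contains o and has pairwise distances at least $4^\ell$. Let H be the first index with $V_H=\{o\}$, so that $4^{H-1}\le D$. The *level* ℓ(j) of j ≠ o is the largest ℓ with $j\in V_\ell$.

Each level is assigned a set of ages. Put $s_0=0$ and $J_0=\{0\}$. For ℓ ≥ 1, put

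$$s_\ell=4^{\ell-1},\qquad J_\ell=\{s\in\mathbb Z:\ 2s_{\ell-1}<s\le s_\ell\}.$$

Note that $3s_\ell<4^\ell$. Define the weights $w_j=|J_{\ell(j)}|$ and their total $W=\sum_{j\ne o}w_j$. The results below are proved in the appendix.

**Lemma 1.** *We have $\Lambda\le171\,W$ and $\sum_{\ell<H}4^{\ell+1}|V_\ell|\le16\Lambda$.*

Call a deterministic protocol *exact* if, with the learner's other inputs fixed, any two reward sequences that give the same sequence of learner states have the same totals r(k) for every k. No bound on the delay is required.

**Theorem 1.** *An exact protocol for arbitrary rewards in {0,…,R} uses at least (Λ/171) log(R+1) bits. Suppose instead that rewards range over [0,1], and that the states outside the learner consist of q real numbers depending continuously on the rewards. Then exactness requires q ≥ Λ/171.*

The bound on real registers does not survive approximation. Take a breadth-first tree rooted at o and a gain γ > 0. Starting from zero, let

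$$Y_j(k)=r_j(k)-\gamma Y_j(k-1)+\gamma\sum_{i\text{ child of }j}Y_i(k-1).\tag{3}$$

**Theorem 2.** *Under (3), a fixed linear combination of $Y_o(k-1),\dots,Y_o(k+D)$ differs from r(k) by at most $nR\,((1+1/\gamma)^D-1)$, for every k.*

Thus one scalar per component, the budget of [1], suffices for any positive error tolerance. However, the recursion is unstable for large γ, and the number of digits in its registers can grow without bound. We therefore count bits.

## 4 Example: A System That Is Hard at Every Scale

### 4.1 System Description

Only the learner acts. At each epoch it independently chooses $X(k)\in\{-1,1\}$, with probability (1+θ)/2 of choosing 1. We fix θ = 0. The learner's own reward is zero.

Fix an amplitude $A\ge\sqrt2$ and let $R=\lceil4A^2n\rceil$. Let φ round a real number to the nearest integer in [−R,R]. For j ≠ o, set

$$r_j(k)=\phi\big(A\sqrt{w_j}\,\xi_j(k)\big),\qquad \xi_j(k)=\mu\sqrt{w_j}\,X(k)+\nu_j(k).\tag{4}$$

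The $\nu_j(k)$ are independent standard normal variables, independent of the actions. The scalar μ is the only unknown.

This is a finite-state system in the sense of [1]: take as the state the pair of reward vectors that the two actions would produce. An action affects only the current epoch, so we take z(k) = X(k). The gradient of the average reward with respect to θ is $g(\mu)=E_\mu[X(k)r(k)]$.

### 4.2 Objective and Lower Bound

Let $\sigma^2=E_0[r(k)^2]$. We measure a protocol by its local asymptotic risk relative to that of (1):

$$\kappa=\lim_{h\downarrow0}\ \liminf_{K\to\infty}\ \sup_{|\mu|\le h}\ \frac{K\,E_\mu(F_K-g(\mu))^2}{\sigma^2}.$$

The centralized estimate has κ = 1. Estimates may be biased, and a fixed delay does not change κ.

**Theorem 3.** *For every connected network and every choice of learner, a protocol that uses M bits on the systems (4) satisfies*

$$\kappa\ \ge\ \frac{1-A^{-2}}{1-4^{-M/W}}.\tag{5}$$

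*In particular, κ = Ω(Λ/M). If ε > 0 and $A^2=2+1/\epsilon$, then κ ≤ 1+ε requires*

$$M\ \ge\ \frac{\Lambda}{342}\,\log\Big(1+\frac1{2\epsilon}\Big).\tag{6}$$

For example, a path whose components each hold a bounded number of bits has κ = Ω(log n). This loss multiplies the leading term of the error, so it persists however long the protocol runs.

## 5 A Matching Protocol

For ℓ < H, give each $u\in V_\ell$ a parent in $V_{\ell+1}$ at distance less than $4^{\ell+1}$. Members of $V_{\ell+1}$ are their own parents. Let $\tau_0=0$ and $\tau_{\ell+1}=\tau_\ell+4^{\ell+1}$.

The rewards of epoch k are the packets of level 0. The level-ℓ packet of u is formed at time $k+\tau_\ell$, travels to the parent of u, and waits there. At time $k+\tau_{\ell+1}$, the parent adds the packets it received for epoch k to form its packet of the next level. The learner obtains the total after a delay $\tau_H<6D$.

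In the *rounded* version, each packet of level below H is rounded at random when it is formed. It is replaced by one of the two nearest integers with at most b significant binary digits, with probabilities that preserve its mean. Write $\hat r(k)$ for the total obtained, and $\hat F_K$ for (1) with $\hat r$ in place of r. To control the rounding error, we require that local rewards do not cancel on average.

**Assumption 2.** *For all i, j, and k, $E[\|z(k)\|^2r_i(k)r_j(k)]\ge0$.*

This holds whenever all rewards have the same sign, as in the sensor network of [1].

**Theorem 4.** *The unrounded protocol is exact and stores at most 16Λ partial sums. For 0 < ε ≤ 1 and a suitable b, the rounded protocol uses $O(\Lambda\log(\log(2nR)/\epsilon))$ bits. Given the trajectory of the system, $\hat F_K$ has mean $\bar F_K$. Under Assumption 2,*

$$E\|\hat F_K-\bar F_K\|^2\le\frac{\epsilon}{K^2}\sum_{k<K}E\|z(k)r(k)\|^2.\tag{7}$$

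The unrounded protocol is linear and works for real rewards, so the bound on real registers in Theorem 1 is tight.

### 5.1 Relation to the Example

In (4), the rewards of an epoch are independent given the action, and their conditional means have the same sign. Hence Assumption 2 holds. The rounding error is uncorrelated with $\bar F_K$, so (7) gives κ ≤ 1+ε. Combining this with (6) yields the following.

**Corollary 1.** *Let 0 < ε ≤ 1 and $A^2=2+1/\epsilon$. On every connected network, the least memory $M^*$ that achieves κ ≤ 1+ε on (4) satisfies*

$$c_1\Lambda\log\frac2\epsilon\ \le\ M^*\ \le\ c_2\Lambda\Big(\log\frac2\epsilon+\log\log 2n\Big),$$

*where $c_1,c_2>0$ are absolute constants. For ε ≤ 1/log(2n), $M^*=\Theta(\Lambda\log(1/\epsilon))$.*

Now suppose that only O(n) words are available. Run the unrounded protocol on every Δ-th epoch, where Δ = ⌈Λ/n⌉. At most $16\Lambda/\Delta+\sum_{\ell<H}|V_\ell|$ packets exist at any time. This is O(n), since $|V_\ell|\le2n/4^\ell$ for ℓ < H. On the example, κ = Δ = O(log 2D).

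For comparison, the framework of [1] uses time averages of

$$\chi(k)=\Big(\sum_{s\le k}\beta^{k-s}X(s)\Big)\sum_j\sum_{t\le k}a_j(t,k)\,r_j(t),\tag{8}$$

where 0 < β < 1 and the arrival weights $a_j(t,k)$ vanish for $k<t+d(j,o)$.

**Proposition 1.** *Consider (4) on a path, with arrival weights that are bounded functions of the seed. Scale the average of (8) over K epochs so that its mean has the correct slope g′(0) at μ = 0. Then its variance at μ = 0 is $\Omega(n/\log n)\cdot\sigma^2/K$, uniformly in β and the weights.*

## 6 Remarks and Further Issues

For constant ε, a factor log log n separates the bounds of Corollary 1. Rounding errors accumulate over the levels of the tree, and we do not know whether every protocol must pay for this.

We have counted the total memory that carries rewards. In our protocol the learner also retains O(D) eligibility vectors. The totals can be broadcast to all components with n more words, but each additional learner then needs its own buffer. The protocol also relies on links that work at every epoch, and it lacks the robustness to failures that motivated [1].

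Finally, Theorem 3 uses two features of the example. An action affects distant rewards before a message about it can arrive, as the formulation of [1] allows. In addition, the actions are private. If they were drawn from the shared seed, each component could correlate them with its own rewards locally. Theorem 1 depends on neither feature.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Every component is within distance $4+\dots+4^\ell<2\cdot4^\ell$ of $V_\ell$. Thus $N(s)\le|V_\ell|$ for $s\ge2\cdot4^\ell$, and $N(s)\le|V_0|$ for all s. Since $w_j\ge4^{\ell(j)}/8$,

$$\Lambda\le2\sum_s(N(s)-1)\le16\sum_\ell4^\ell(|V_\ell|-1)\le\frac{64}3\sum_{j\ne o}4^{\ell(j)}\le171\,W.$$

If ℓ < H and $s<4^\ell/2$, a ball of radius s contains at most one point of $V_\ell$. Hence $N(s)\ge|V_\ell|\ge2$. Assign s = 0 to level 0, and the integers in $[4^{\ell-1}/2,\,4^\ell/2)$ to level ℓ ≥ 1. Each level receives at least $4^\ell/4$ integers, which proves the second inequality. ∎

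### A.2 Clusters and the Proof of Theorem 1

Consider the balls $B(i,s_{\ell(i)})$ with i ≠ o and ℓ(i) ≤ ℓ. Join two balls if they intersect. An *ℓ-cluster* is the union of the balls in a maximal connected family. Distinct ℓ-clusters are disjoint. The next lemma is a standard multiscale sparseness argument; compare [10].

**Lemma 2.** *An ℓ-cluster has diameter at most $4s_\ell$ and contains at most one component of level ℓ. If it contains such a component j, it lies in $B(j,2s_\ell)$.*

*Proof.* The 0-clusters are single points. For ℓ ≥ 1, the (ℓ−1)-clusters have diameter at most $4s_{\ell-1}\le s_\ell$ by induction. Suppose two balls of level ℓ intersect, or meet a common (ℓ−1)-cluster. Their centers are then within $3s_\ell<4^\ell$, which is impossible. So an ℓ-cluster is either an (ℓ−1)-cluster, or a single ball of level ℓ together with the (ℓ−1)-clusters that meet it. The claims follow. ∎

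Fix a time T. The input at (i,t′), where i ≠ o, is *marked* if $T-t'\in J_{\ell(i)}$. It is *hidden for (t,T)* if it is marked and t′ ≥ t. We use two facts.

**(F1)** No marked input affects the learner up to time T, because $d(i,o)\ge4^{\ell(i)}>s_{\ell(i)}$.

**(F2)** Let $T-t\in J_\ell$, and fix the seed and all inputs that are not hidden. Then the states at time T in an ℓ-cluster depend only on the hidden inputs located in that cluster. States outside all ℓ-clusters are constant. Indeed, a hidden input (i,t′) has ℓ(i) ≤ ℓ, and by time T it can affect only $B(i,s_{\ell(i)})$.

*Proof of Theorem 1.* Take T ≥ D, so that exactly W inputs are marked. Set all other rewards to zero. We claim that the map from the marked rewards to $(Y_j(T))_{j\ne o}$ is injective.

Suppose that distinct assignments x and x′ have the same image. Let t be the first epoch at which they differ, say at component j. Let C be the ℓ(j)-cluster of j. Define x″ to equal x′ on the inputs in C that are hidden for (t,T), and to equal x elsewhere.

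By (F2), the states at time T under x″ agree with those under x′ in C, and with those under x outside C. They therefore agree with those under x everywhere. By (F1), and because later inputs coincide, x and x″ give the same learner states at all times.

All marked inputs of epoch t have level ℓ(j). By Lemma 2, j is the only component of that level in C. So x and x″ have different totals r(t), contradicting exactness.

The bound on bits follows by counting. The bound on registers follows from invariance of domain, by which a continuous injection from $[0,1]^W$ to $\mathbb R^q$ requires q ≥ W. Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 2

Identify sequences with formal power series in x, and write $d_j=d(j,o)$. By (3),

$$Y_o=\sum_j\frac{(\gamma x)^{d_j}}{(1+\gamma x)^{d_j+1}}\,r_j,$$

and hence

$$\gamma^{-D}(1+\gamma x)^{D+1}\,Y_o=\sum_jx^{d_j}(x+1/\gamma)^{D-d_j}\,r_j.$$

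Each polynomial on the right is $x^D$ plus terms whose coefficients are nonnegative and sum to at most $(1+1/\gamma)^D-1$. Take the coefficient of $x^{k+D}$. ∎

### A.4 Proof of Theorem 3

We regard the $\xi_j(k)$ as the inputs of the components, since they determine the rewards. They are independent given the actions. The plan is to project each term of the score for μ onto the network state at a time suited to that term's level, and to show that these projections are nearly orthogonal.

Fix K and |μ| ≤ 1. Let $\mathcal F(t,T)$ be generated by the seed, all actions, and all $\xi_i(t')$ not hidden for (t,T). Let $\mathcal G(t,T)$ be generated by $\mathcal F(t,T)$ and the vector of states Y(T).

**Lemma 3.** *Let j have level ℓ and let $T-t\in J_\ell$. Then $E_\mu[\nu_j(t)\mid\mathcal G(t,T)]$, as a function of the seed, the actions, and the inputs, has a version that does not depend on $\xi_i(t')$ whenever*

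$$t'>T,\qquad\text{or}\qquad t'\ge t\ \text{ and }\ d(i,j)>3s_\ell.\tag{9}$$

*Suppose μ is replaced by 0 in a single epoch t′ ≥ t. Then the corresponding conditional expectation has a version that does not depend on X(t′).*

*Proof.* Let C be the ℓ-cluster of j. Let P be the set of inputs (i,t′) with $d(i,C)\le T-t'$. It contains (j,t), and its hidden inputs are exactly the hidden inputs located in C.

By (F2), the states outside C at time T are functions of the seed, the actions, the inputs in P that are not hidden, and the inputs outside P. Given the seed and the actions, the inputs outside P are independent of those in P. The conditional expectation is therefore unchanged if we condition only on the seed, the actions, the inputs in P that are not hidden, and $Y_C(T)$. Since $C\subseteq B(j,2s_\ell)$, no input satisfying (9) belongs to P.

For the second claim, $d(o,j)>3s_\ell$, so $Y_C(T)$ does not depend on X(t′) when the ξ's are fixed. Under the modified law, X(t′) is independent of the seed, the other actions, and all the ξ's. It can therefore be dropped from the conditioning. ∎

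**Step 1: The information budget.** For (j,t) marked at time T, let

$$\iota(j,t,T)=I\big(\xi_j(t);\,Y(T)\mid\mathcal F(t,T)\big),$$

measured in bits. Given the seed, the actions, and the unmarked inputs, Y(T) takes at most $2^M$ values, by (F1). Apply the chain rule to the marked inputs in chronological order. Within an epoch, use the superadditivity of mutual information for independent inputs. This gives

$$\sum_{(j,t)\text{ marked at }T}\iota(j,t,T)\le M.\tag{10}$$

For each level ℓ and epoch t < K, choose $T(\ell,t)\in t+J_\ell$ to minimize $\sum_{j:\ell(j)=\ell}\iota(j,t,T)$. With $T=T(\ell(j),t)$, abbreviate

$$\iota_{jt}=\iota(j,t,T),\qquad\mathcal G_{jt}=\mathcal G(t,T),\qquad m_{jt}=E_\mu[\nu_j(t)\mid\mathcal G_{jt}].$$

A minimum is at most an average, and $w_j=|J_{\ell(j)}|$. Summing (10) over T < K+D gives

$$\sum_{j\ne o,\ t<K}w_j\,\iota_{jt}\le(K+D)M.$$

The variable $\nu_j(t)$ is standard normal and independent of $\mathcal F(t,T)$. Its mean squared error given $\mathcal G_{jt}$ is $1-E_\mu m_{jt}^2$. The Gaussian rate-distortion bound shows that this error is at least $4^{-\iota_{jt}}$. By concavity,

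$$\sum_{j\ne o,\ t<K}w_j\,E_\mu m_{jt}^2\le KW\big(1-4^{-(K+D)M/(KW)}\big).\tag{11}$$

**Step 2: Near orthogonality.** Define

$$\Psi=\sum_{j\ne o,\ t<K}\sqrt{w_j}\,X(t)\,m_{jt},$$

which has mean zero. We bound the cross terms $E_\mu[X(t)X(t')m_{jt}m_{j't'}]$ in three cases.

*(a) t′ = t and j′ ≠ j.* Assume ℓ′ = ℓ(j′) ≤ ℓ = ℓ(j). We claim that $m_{j't}$ is $\mathcal G_{jt}$-measurable. If ℓ′ = ℓ, the two σ-algebras coincide. If ℓ′ < ℓ, consider an input (i,u) hidden for (t,T(ℓ,t)).

- If ℓ(i) = ℓ, then $d(i,j')\ge4^{\ell'}>3s_{\ell'}$.
- If ℓ(i) < ℓ, then $u\ge T(\ell,t)-s_{\ell-1}>t+s_{\ell-1}\ge T(\ell',t)$.

By Lemma 3, $m_{j't}$ depends on none of these inputs, which proves the claim. The cross term thus equals $E_\mu[\nu_j(t)m_{j't}]$. Since $d(j,j')>3s_{\ell'}$, Lemma 3 shows that $m_{j't}$ does not depend on $\xi_j(t)$. The cross term is zero.

*(b) t′ > t+D.* By Lemma 3, $X(t)X(t')m_{jt}$ is a function of the seed, the actions, and inputs before t′. It is therefore $\mathcal G_{j't'}$-measurable and independent of $\nu_{j'}(t')$. The cross term is zero.

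*(c) t < t′ ≤ t+D.* Let Q be the law obtained by replacing μ with 0 in epoch t′. Set

$$\tilde m=E_Q[\nu_j(t)\mid\mathcal G_{jt}],\qquad\tilde m'=E_Q[\xi_{j'}(t')\mid\mathcal G_{j't'}].$$

By Lemma 3, neither depends on X(t′), so $E_Q[X(t)X(t')\tilde m\tilde m']=0$. The density of the true law with respect to Q is

$$L=\exp\Big(\mu X(t')\sum_{i\ne o}\sqrt{w_i}\,\xi_i(t')-\mu^2W/2\Big).$$

In $L^p(Q)$, for each finite p, we have $\|L-1\|_p=O(|\mu|)$ and $\|1/L\|_p=O(1)$. The constants here depend only on p and the weights. For any σ-algebra $\mathcal G$ and any ζ that is standard normal under Q, Bayes' formula gives

$$E_\mu[\zeta\mid\mathcal G]-E_Q[\zeta\mid\mathcal G]=\frac{E_Q\big[(L-1)(\zeta-E_Q[\zeta\mid\mathcal G])\mid\mathcal G\big]}{E_Q[L\mid\mathcal G]}.$$

By Jensen's inequality, $1/E_Q[L\mid\mathcal G]\le E_Q[1/L\mid\mathcal G]$. Hölder's inequality then bounds the displayed difference by O(|μ|) in $L^4(Q)$, uniformly in $\mathcal G$.

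Also, $\nu_{j'}(t')$ and $\xi_{j'}(t')$ differ by only $|\mu|\sqrt{w_{j'}}$. Hence $m_{jt}-\tilde m$ and $m_{j't'}-\tilde m'$ are both O(|μ|) in $L^4(Q)$. The cross term equals $E_Q[L\,X(t)X(t')m_{jt}m_{j't'}]$, so it is O(|μ|).

There are at most $KDn^2$ pairs of type (c). Put $\Phi=W(1-4^{-M/W})$. Together with (11), the three cases give

$$E_\mu\Psi^2\le K\big(\Phi+C_0|\mu|+o(1)\big).\tag{12}$$

Here $C_0$ depends only on the network and the weights, and the o(1) term vanishes as K → ∞, uniformly in μ.

**Step 3: The estimation error.** The estimate $F_K$ is measurable with respect to every $\mathcal G_{jt}$. If the corresponding time T is less than K, then $F_K$ is a function of Y(T), the seed, the actions, and later inputs. Otherwise, by (F1), it does not depend on the hidden inputs.

We use the integrated Cramér–Rao argument of Hodges and Lehmann [11]. Assume κ is finite and take $v>\kappa\sigma^2$. For every sufficiently small h > 0, there are arbitrarily large K with $E_\mu(F_K-g(\mu))^2\le v/K$ for all |μ| ≤ 2h.

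Let $f(\mu)=E_\mu F_K$. Differentiating the Gaussian likelihood gives, for |μ| ≤ h,

$$f'(\mu)=\sum_{j\ne o,\ t<K}\sqrt{w_j}\,E_\mu[F_KX(t)\nu_j(t)]=E_\mu[(F_K-g(\mu))\Psi].$$

By (12), $|f'(\mu)|^2\le v(\Phi+C_0h+o(1))$. Since $|f-g|\le\sqrt{v/K}$,

$$|g(h)-g(0)|\le h\sqrt{v(\Phi+C_0h+o(1))}+2\sqrt{v/K}.$$

Let K → ∞ along these values, divide by h, and let h → 0. Finally let $v\downarrow\kappa\sigma^2$. We obtain

$$g'(0)^2\le\kappa\sigma^2\Phi.\tag{13}$$

**Step 4: The effect of rounding.** Work at μ = 0 in a single epoch. Let $Z=\sum_j\sqrt{w_j}\,\nu_j$, so that $EZ^2=W$ and $g'(0)=E[rZ]$.

Since $|\phi(y)-y|\le1/2+y^2/R$ and $w_j\le n$, the error $r_j-A\sqrt{w_j}\,\nu_j$ has $L^2$ norm at most $1/2+\sqrt3A^2w_j/R\le1$. These errors are independent and have mean zero. Hence $E(r-AZ)^2\le n-1\le W$.

The squared sine of the angle between r and AZ in $L^2$ is therefore at most $A^{-2}$. That is,

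$$g'(0)^2\ge(1-A^{-2})\,\sigma^2W.\tag{14}$$

Inequalities (13) and (14) give (5). The bound κ = Ω(Λ/M) follows from $1-4^{-x}\le x\ln4$ and Lemma 1. If $A^2=2+1/\epsilon$ and κ ≤ 1+ε, then (5) gives $4^{-M/W}\le2\epsilon/(1+2\epsilon)$. With Lemma 1, this yields (6). ∎

### A.5 Proof of Theorem 4

A packet of level ℓ is stored for $4^{\ell+1}$ epochs, and $|V_\ell|$ such packets are formed per epoch. By Lemma 1, at most 16Λ packets are stored at any time.

Take $b=\lceil\log_4(2H/\epsilon)\rceil$ and use independent coins for all roundings. Rounding x at most doubles its magnitude and adds variance at most $4^{-b}x^2$. Packets thus have magnitude at most $2^HnR$. Each fits in $b+O(\log\log(2nR))$ bits, which gives the memory bound.

Condition on the trajectory. The $\hat r(k)$ are then independent with means r(k). Fix k. Let $v_\ell$ be the sum of the variances of the packets of level ℓ, and let $q_\ell$ be the sum of their squared means. Packets of one level are independent, so

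$$v_\ell\le v_{\ell-1}+4^{-b}(v_{\ell-1}+q_\ell),\qquad v_{-1}=0.$$

The variance of $\hat r(k)$ is $v_{H-1}$. The packet means at each level are sums of rewards over the parts of a partition of V. Assumption 2 therefore gives $E[\|z(k)\|^2q_\ell]\le E\|z(k)r(k)\|^2$. Hence

$$E[\|z(k)\|^2v_{H-1}]\le\big((1+4^{-b})^H-1\big)E\|z(k)r(k)\|^2\le\epsilon\,E\|z(k)r(k)\|^2.$$

Summing over k proves (7). ∎

### A.6 Proof of Proposition 1

Write the scaled average as

$$F=\sum_{j\ne o,\ t<K}r_j(t)\sum_sc_j(s,t)X(s).$$

Here $c_j(s,t)$ is a fixed multiple of $\sum_{\max(s,t)\le k<K}\beta^{k-s}a_j(t,k)$. For $t\le s\le t+d(j,o)$, we have $c_j(s,t)=\beta^{t-s}c_j(t,t)$, so $|c_j(s,t)|\ge|c_j(t,t)|$.

At μ = 0 the products $r_j(t)X(s)$ are orthogonal. With $\sigma_j^2=E_0r_j(t)^2$, this gives

$$\operatorname{Var}_0F\ge\sum_{j,t}\sigma_j^2\,d(j,o)\,E\,c_j(t,t)^2.$$

Only terms with s = t contribute to $E_\mu F$. The slope at zero is thus $\sum_{j,t}E[c_j(t,t)]\sqrt{w_j}\,E_0[r_j\nu_j]$, and $|E_0[r_j\nu_j]|\le\sigma_j$. By the Cauchy–Schwarz inequality,

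$$g'(0)^2\le K\operatorname{Var}_0F\ \sum_{j\ne o}\frac{w_j}{d(j,o)}.$$

Components of level ℓ have weight at most $4^\ell$, and are at distance at least $4^\ell$ from each other and from o. On a path, each level therefore contributes O(log n) to the last sum, for a total of O(log² n). By (14) and Lemma 1, $g'(0)^2=\Omega(\sigma^2n\log n)$. The claim follows. ∎
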